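# The Stopping Time Behind Multi-step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Tang et al. for distributional Retrace with quantile representations. The Retrace back-up target is the law of a single random variable: an on-policy return that bootstraps at a random time $T$. This identity takes one telescoping sum to prove, and it reduces the convergence proof to a few lines. It also reveals that the theorem is false as stated. The stated rate $\beta$ is the mean of $\gamma^T$, while the $\infty$-Wasserstein distance requires its essential supremum $\beta_\infty$. We prove all three conclusions with $\beta_\infty$, and give a two-state example that attains all three corrected bounds and violates all three original ones. Finally, we show that the original bound on the fixed point error, with the original $\beta$, holds up to a factor of $8$.

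## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return $\sum_{t\ge0}\gamma^tR_t$. Tang et al. [1] extended the multi-step off-policy operator Retrace [2] to this setting and combined it with quantile representations [3]. Their main theorem asserts that the projected operator contracts at the rate $\beta$ of value-based Retrace, that its iterates converge at that rate, and that its fixed point is within a factor $(1-\beta)^{-1}$ of the projection error.

Their proof expands the back-up target over all times, states, actions and reward sequences. The one-step operator needs no such expansion, because a coupling of two random returns suffices. Can the multi-step operator be handled in the same way?

It can, and the coupling shows that the rate has to change. **We do not prove the theorem with its printed constant, because that statement is false.** Our contributions are as follows.

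**A short proof.** We write the back-up target as the law of a stopped return (Section 3). This gives the convergence theorem with a rate $\beta_\infty\in[\beta,\gamma]$, for all admissible traces, including history-dependent ones (Section 4). The whole argument is in Appendix B.1 and uses no result of [1].

**The correction is necessary.** For any number of atoms, one two-state example refutes all three original claims and attains all three corrected bounds. Moreover, in every Markov decision process, $\beta_\infty$ is the exact contraction rate once there are enough atoms (Section 5.1).

**What the original rate still guarantees.** By a separate argument, we recover the original fixed point bound up to an absolute constant. We also give a guarantee at rate $\beta$ in the $1$-Wasserstein distance (Section 5.2).

## 2 Background

We work in a Markov decision process (MDP) with finite state and action spaces $\mathcal X,\mathcal A$, bounded rewards and discount $\gamma\in[0,1)$. Trajectories $(X_t,A_t,R_t)_{t\ge0}$ start from a pair $s=(x,a)$, which we usually suppress in expectations. Write $S_t=(X_t,A_t)$ and $G_{0:t}=\sum_{i=0}^t\gamma^iR_i$, with $G_{0:-1}=0$.

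The target policy $\pi$ and behavior policy $\mu$ satisfy $\operatorname{supp}\pi(\cdot|x)\subseteq\operatorname{supp}\mu(\cdot|x)$ for all $x$. Let $\rho_t=\pi(A_t|X_t)/\mu(A_t|X_t)$. The trace coefficient $c_t\in[0,\rho_t]$ may be any measurable function of the history $H_t=(S_0,R_0,\dots,R_{t-1},S_t)$. We write $c_{1:t}=c_1\cdots c_t$ and $\rho_{1:t}=\rho_1\cdots\rho_t$, with empty products equal to $1$.

### 2.1 Distributional reinforcement learning

A *distribution vector* $\eta$ assigns a probability measure $\eta(s)$ of bounded support to each pair $s$. Put $\eta(X_t,A_t^\pi)=\sum_a\pi(a|X_t)\eta(X_t,a)$ and $\mathrm b_{r,\gamma}(z)=r+\gamma z$. By the Markov property, the vector $\eta^\pi$ of return distributions satisfies the Bellman equation

$$\eta^\pi(s)=\mathbb E\big[(\mathrm b_{R_0,\gamma})_\#\eta^\pi(X_1,A_1^\pi)\big].\tag{1}$$

Let $F_\nu$ and $F_\nu^{-1}$ be the CDF and quantile function of $\nu$. Fix $m\ge1$, and let $\mathscr P_{\mathcal Q}$ be the set of uniform mixtures of $m$ Dirac masses. The quantile projection, applied to vectors componentwise, is

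$$\Pi_{\mathcal Q}\nu=\frac1m\sum_{i=1}^m\delta_{F_\nu^{-1}(\tau_i)},\qquad \tau_i=\frac{2i-1}{2m}.$$

We compare vectors by $\overline W_p(\eta,\eta')=\max_sW_p(\eta(s),\eta'(s))$. Appendix A lists the elementary facts we need about these distances.

### 2.2 Distributional Retrace

The path-dependent TD error and the distributional Retrace operator of [1] are

$$\widetilde\Delta^\pi_{0:t}=(\mathrm b_{G_{0:t},\gamma^{t+1}})_\#\eta(X_{t+1},A^\pi_{t+1})-(\mathrm b_{G_{0:t-1},\gamma^t})_\#\eta(S_t),$$

$$\mathcal R^{\pi,\mu}\eta(s)=\eta(s)+\mathbb E_\mu\Big[\sum_{t\ge0}c_{1:t}\widetilde\Delta^\pi_{0:t}\Big].\tag{2}$$

We read (2) through the integrals $\nu(f)=\int f\,d\nu$ of bounded Lipschitz functions $f$, which determine a finite signed measure. The series then converges absolutely. Indeed, $\mathbb E_\mu[c_{1:t}]\le1$, and both measures in $\widetilde\Delta^\pi_{0:t}$ are supported within $O(\gamma^t)$ of $G_{0:t-1}$, uniformly over trajectories.

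The theorem *Convergence of quantile distributions* in [1] is Theorem 1 below with $\beta_\infty$ replaced throughout by

$$\beta=\max_s\sum_{t\ge1}\mathbb E_\mu[c_{1:t-1}(1-c_t)]\,\gamma^t.$$

## 3 Multi-step back-up targets as stopped returns

The condition $0\le c_t\le\rho_t$ says that $c_t/\rho_t$ is a probability. As in value-based RL [4, 5], we treat it as the probability of continuing without bootstrapping.

**Definition 1 (Stopped return).** Draw a trajectory under the *target* policy $\pi$. Given the trajectory, toss independent coins at times $t\ge1$, where coin $t$ says "stop" with probability $1-c_t/\rho_t$. Let $T\in\{1,2,\dots,\infty\}$ be the time of the first stop. With $U$ uniform on $(0,1)$ and independent of everything else, set

$$Z_t^\eta=G_{0:t-1}+\gamma^tF^{-1}_{\eta(S_t)}(U),\qquad Z_\infty^\eta=\lim_{t\to\infty}Z_t^\eta=\sum_{t\ge0}\gamma^tR_t.$$

The *stopped return* is $Z^\eta_T$.

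From now on, $\mathbb P$, $\mathbb E$ and $\|\cdot\|_p$ without a policy subscript refer to this construction, and $\gamma^\infty=0$. The following identity drives all later results.

**Lemma 1 (Stopped return representation).** For every distribution vector $\eta$ and pair $s$, we have $\mathcal R^{\pi,\mu}\eta(s)=\operatorname{Law}(Z_T^\eta)$.

In particular, $\mathcal R^{\pi,\mu}\eta$ is again a distribution vector. The input $\eta$ enters $Z_T^\eta$ only through a term scaled by $\gamma^T$, so we define

$$\beta_p=\max_s\|\gamma^T\|_p\le\gamma,\qquad 1\le p\le\infty.$$

Since $\mathbb P(T>t)=\mathbb E[c_{1:t}/\rho_{1:t}]=\mathbb E_\mu[c_{1:t}]$, we have $\beta_1=\beta$. At the other end, $\beta_\infty=\gamma^n$, where $n\le\infty$ is the smallest value that $T$ takes with positive probability from some starting pair.

**Proposition 1 (Contraction).** For $1\le p\le\infty$, the operator $\mathcal R^{\pi,\mu}$ is a $\beta_p$-contraction in $\overline W_p$.

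**Proposition 2 (Unique fixed point).** The only distribution vector fixed by $\mathcal R^{\pi,\mu}$ is $\eta^\pi$.

## 4 Approximate multi-step distributional reinforcement learning

We now add the projection. Take $\eta_0\in\mathscr P_{\mathcal Q}^{\mathcal X\times\mathcal A}$, iterate $\eta_{k+1}=\Pi_{\mathcal Q}\mathcal R^{\pi,\mu}\eta_k$, and denote the projection error by

$$\varepsilon=\overline W_\infty(\Pi_{\mathcal Q}\eta^\pi,\eta^\pi).$$

**Theorem 1 (Convergence of quantile distributions, corrected).**

1. The operator $\Pi_{\mathcal Q}\mathcal R^{\pi,\mu}$ is a $\beta_\infty$-contraction in $\overline W_\infty$.
2. It has a unique fixed point $\eta^\pi_{\mathcal R}$, and $\overline W_\infty(\eta_k,\eta^\pi_{\mathcal R})\le\beta_\infty^k\,\overline W_\infty(\eta_0,\eta^\pi_{\mathcal R})$.
3. The fixed point satisfies $\overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)\le\varepsilon/(1-\beta_\infty)$.

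When $T$ is deterministic, $\beta_\infty=\beta$ and this is the original statement. That case covers the one-step operator, $n$-step importance sampling ($c_t=\rho_t\mathbb I[t<n]$) and full importance sampling ($c_t=\rho_t$).

## 5 Understanding the two rates

### 5.1 The rate $\beta_\infty$ cannot be replaced by $\beta$

Fix any $m\ge1$. Consider an MDP with two states $x,y$, one action and $\gamma=1/2$. State $y$ is absorbing and pays $1/2$. State $x$ pays $0$, moves to $y$ with probability $\alpha=1/(3m)$, and otherwise stays at $x$. Take $c_t=1/3$, which is on-policy TD($\lambda$) with $\lambda=1/3$.

**Proposition 3 (Counterexample).** In this MDP, $\beta=2/5$ and $\beta_\infty=1/2$. Starting from $\eta_0(x)=\delta_0$ and $\eta_0(y)=\delta_2$, we have

$$\overline W_\infty(\eta_k,\eta^\pi_{\mathcal R})=2^{-k}\ \text{ for all }k\ge0,\qquad \overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)=\tfrac12,\qquad\varepsilon=\tfrac14.$$

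All three bounds of Theorem 1 are therefore attained. All three fail with $\beta$, which would give a contraction factor of $2/5$ and a fixed point error of at most $5/12$. The failure of the contraction claim is not special to this MDP.

**Proposition 4 (Exact rates).** For every MDP, pair of policies and trace, the Lipschitz constant of $\mathcal R^{\pi,\mu}$ in $\overline W_p$ equals $\beta_p$. The Lipschitz constant of $\Pi_{\mathcal Q}\mathcal R^{\pi,\mu}$ on $(\mathscr P_{\mathcal Q}^{\mathcal X\times\mathcal A},\overline W_\infty)$ equals $\beta_\infty$ whenever $\max_s\mathbb P(\gamma^T=\beta_\infty)>1/(2m)$, which holds for all large $m$.

For example, the usual trace $c_t=\lambda\min(1,\rho_t)$ with $\lambda<1$ has $\mathbb P(T=1)\ge1-\lambda$. Once $2m(1-\lambda)>1$, its exact rate in $\overline W_\infty$ is $\gamma$, the same as for the one-step operator.

### 5.2 Guarantees that hold with $\beta$

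Tang et al. conclude from their theorem that longer traces give better fixed points and faster convergence. Versions of both conclusions survive. The first holds in the original metric, at the cost of a constant that we have not optimized.

**Theorem 2 (Fixed point quality with the original rate).** For every MDP, pair of policies, trace and $m$,

$$\overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)\le\frac{8\,\varepsilon}{1-\beta}.$$

The second holds in $\overline W_1$, down to the resolution of the representation.

**Proposition 5 (Convergence in $\overline W_1$).** Suppose an interval of length $L$ contains the supports of $\eta_0$ and the number $r/(1-\gamma)$ for every possible reward $r$. Then

$$\overline W_1(\eta_k,\eta^\pi)\le\beta^k\,\overline W_1(\eta_0,\eta^\pi)+\frac{L}{2m(1-\beta)}.$$

## 6 Discussions

**The original proof.** The argument in [1] builds explicit mixture weights, checks their signs and their sum, and treats history-dependent traces separately. Lemma 1 replaces all of these steps. It also covers $\mathbb P(T=\infty)>0$, where those weights sum to less than one. The incorrect rate enters at step (a) in the proof of their contraction proposition, which uses convexity of $W_p$ under mixtures. This fails for $p>1$, since $W_p((1-w)\delta_0+w\delta_1,\delta_0)=w^{1/p}>w$ for $0<w<1$. We know of no other proof of the theorem and no earlier correction.

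**Stopping times.** Yu, Mahmood and Sutton [4] developed value-based Bellman operators defined by randomized stopping times. They read Retrace through the continuation probability $c_t/\rho_t$, following [5]. Nam et al. [6] describe the on-policy distributional $\lambda$-return by a geometric random horizon. Lemma 1 carries these ideas over to off-policy return distributions.

**One-step theory.** The coupling in Proposition 1 and the passage from contraction to a fixed point bound follow the standard one-step arguments [7]. Non-expansiveness of $\Pi_{\mathcal Q}$ goes back to [3]. The zero-mean argument for Proposition 2 is that of [1]. Proposition 5 adapts the one-step bound of Rowland et al. [8].

**Approximation error of quantile methods.** Bringas Miranda, Garivier and Cappé [9, Section 3.1] use essentially the waiting-state MDP of Section 5.1 to bound the one-step $W_1$ error from below. They also note that the fixed point stays within the range of the true returns. Step 2 in the proof of Theorem 2 extends this invariance to interior gaps of the support.

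## 7 Conclusion

Distributional Retrace follows the target policy up to a random time $T$ and then bootstraps. Its exact contraction rate in $\overline W_p$ is the largest $L^p$ norm of $\gamma^T$ over starting pairs. This gives a short proof of convergence for quantile representations, with a corrected rate that is attained. The original rate still controls the fixed point error up to a constant factor, whose best value lies in $(1,8]$ and is left open.

## References

[1] Y. Tang, M. Rowland, R. Munos, B. Ávila Pires, W. Dabney and M. G. Bellemare. The nature of temporal difference errors in multi-step distributional reinforcement learning. arXiv:2207.07570; NeurIPS, 2022. Our comments refer to the arXiv text of July 2022.

[2] R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. NeurIPS, 2016.

[3] W. Dabney, M. Rowland, M. G. Bellemare and R. Munos. Distributional reinforcement learning with quantile regression. AAAI, 2018.

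[4] H. Yu, A. R. Mahmood and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. JMLR, 2018. arXiv:1704.04463.

[5] A. R. Mahmood, H. Yu and R. S. Sutton. Multi-step off-policy learning without importance sampling ratios. arXiv preprint, 2017.

[6] D. W. Nam, Y. Kim and C. Y. Park. GMAC: A distributional perspective on actor-critic framework. ICML, 2021.

[7] M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

[8] M. Rowland, R. Munos, M. G. Azar, Y. Tang, G. Ostrovski, A. Harutyunyan, K. Tuyls, M. G. Bellemare and W. Dabney. An analysis of quantile temporal-difference learning. JMLR, 2024.

[9] J. Bringas Miranda, A. Garivier and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

[10] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## Appendix A: Distance metrics

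For $u\in(0,1)$, the quantile function is characterized by $F_\nu^{-1}(u)\le z\iff u\le F_\nu(z)$. For $1\le p\le\infty$ and $U$ uniform,

$$W_p(\nu,\nu')=\|F_\nu^{-1}(U)-F_{\nu'}^{-1}(U)\|_p.$$

Quantile functions are left-continuous, so $W_\infty(\nu,\nu')=\sup_u|F_\nu^{-1}(u)-F_{\nu'}^{-1}(u)|$. Also $W_1(\nu,\nu')=\int|F_\nu-F_{\nu'}|$. Theorem 1 needs only the first two facts below.

**(M1)** For bounded random variables on a common space, $W_p(\operatorname{Law}Z,\operatorname{Law}Z')\le\|Z-Z'\|_p$. For $p<\infty$ this is the optimality of the quantile coupling [10, Section 2.2]. For $p=\infty$ it holds because $Z\le Z'+d$ implies the same inequality between quantiles.

**(M2)** On $\mathscr P_{\mathcal Q}$, the distance $W_\infty$ is the maximum norm between sorted lists of atoms, so this space is complete. For any $\nu,\nu'$,

$$W_\infty(\Pi_{\mathcal Q}\nu,\Pi_{\mathcal Q}\nu')=\max_i|F_\nu^{-1}(\tau_i)-F_{\nu'}^{-1}(\tau_i)|\le W_\infty(\nu,\nu').$$

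**(M3)** If $W_\infty(\nu,\nu')\le d$, then $F_{\nu'}(z-d)\le F_\nu(z)\le F_{\nu'}(z+d)$ for all $z$, by the quantile coupling.

**(M4)** The value $F_{\Pi_{\mathcal Q}\nu}(z)=\frac1m\#\{i:\tau_i\le F_\nu(z)\}$ is $F_\nu(z)$ rounded to the nearest multiple of $1/m$, with ties rounded up. In particular, $|F_{\Pi_{\mathcal Q}\nu}-F_\nu|\le1/(2m)$.

## Appendix B: Proof

We abbreviate $\mathcal R=\mathcal R^{\pi,\mu}$ and $\Pi=\Pi_{\mathcal Q}$.

### B.1 The convergence theorem

**Proof of Lemma 1.** Fix a bounded Lipschitz $f$ and write $Z_t=Z_t^\eta$. For each $t\ge0$,

$$\begin{aligned}
\mathbb E_\mu\big[c_{1:t}\widetilde\Delta^\pi_{0:t}(f)\big]
&\overset{(a)}=\mathbb E\Big[\frac{c_{1:t}}{\rho_{1:t}}\,\widetilde\Delta^\pi_{0:t}(f)\Big]\\
&\overset{(b)}=\mathbb E\Big[\frac{c_{1:t}}{\rho_{1:t}}\big(f(Z_{t+1})-f(Z_t)\big)\Big]\\
&\overset{(c)}=\mathbb E\Big[\mathbb I[T>t]\big(f(Z_{t+1})-f(Z_t)\big)\Big].
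\end{aligned}$$

Here (a) holds because $\rho_{1:t}$ is the likelihood ratio of $(H_t,R_t,X_{t+1})$ between $\pi$ and $\mu$. For (b), average its right side over $A_{t+1}$ and $U$. For (c), average its right side over the coins.

The increments $f(Z_{t+1})-f(Z_t)$ are uniformly $O(\gamma^t)$, so we may sum over $t$ inside the expectation. Since $Z_0\sim\eta(s)$, we get

$$\mathcal R\eta(s)(f)=\mathbb E\Big[f(Z_0)+\sum_{t<T}\big(f(Z_{t+1})-f(Z_t)\big)\Big]=\mathbb E[f(Z_T)].\qquad\square$$

**Proof of Proposition 1.** Use the same trajectory, $T$ and $U$ for two vectors $\eta,\eta'$. Then

$$Z_T^\eta-Z_T^{\eta'}=\gamma^T\big(F^{-1}_{\eta(S_T)}(U)-F^{-1}_{\eta'(S_T)}(U)\big),$$

read as $0$ when $T=\infty$. Taking the $L^p$ norm in $U$ first gives $\|Z_T^\eta-Z_T^{\eta'}\|_p\le\|\gamma^T\|_p\,\overline W_p(\eta,\eta')$. Lemma 1 and (M1) finish the proof. $\square$

**Proof of Proposition 2.** Take $\eta=\eta^\pi$. Pushing (1) at the pair $S_t$ forward by $\mathrm b_{G_{0:t-1},\gamma^t}$ gives $\mathbb E_\mu[\widetilde\Delta^\pi_{0:t}\mid H_t]=0$. As $c_{1:t}$ is a function of $H_t$, every term of the series in (2) has mean zero, so $\mathcal R\eta^\pi=\eta^\pi$. Proposition 1 gives uniqueness. $\square$

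**Proof of Theorem 1.** Proposition 1 and (M2) give part 1, on all distribution vectors. Banach's fixed point theorem on $\mathscr P_{\mathcal Q}^{\mathcal X\times\mathcal A}$ gives part 2. Since $\Pi\mathcal R\eta^\pi=\Pi\eta^\pi$,

$$\overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)\le\overline W_\infty(\Pi\mathcal R\eta^\pi_{\mathcal R},\Pi\mathcal R\eta^\pi)+\varepsilon\le\beta_\infty\overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi)+\varepsilon,$$

which is part 3. $\square$

### B.2 Necessity of the correction

**Proof of Proposition 3.** The time $T$ is independent of the trajectory, with $\mathbb P(T=t)=2\cdot3^{-t}$. Hence $\beta=\sum_{t\ge1}2\cdot6^{-t}=2/5$ and $\beta_\infty=1/2$. The return from $y$ is $1$. The return from $x$ is $2^{-N}$, where the hitting time $N$ of $y$ has $\mathbb P(N=n)=\alpha(1-\alpha)^{n-1}$ for $n\ge1$.

*The fixed point.* Let $\eta(x)=\delta_0$ and $\eta(y)=\delta_1$. From $y$ we have $Z_T^\eta=1$. From $x$ we have $Z_T^\eta=2^{-N}\mathbb I[N\le T]$, and

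$$\mathbb P(N\le T)=\sum_{n\ge1}\alpha(1-\alpha)^{n-1}3^{-(n-1)}<\frac{3\alpha}2=\frac1{2m}.$$

So all $m$ quantiles at $x$ are $0$, and $\eta=\eta^\pi_{\mathcal R}$. Its distance from $\eta^\pi$ is the largest value of $2^{-N}$, namely $1/2$.

*The projection error.* We have

$$\mathbb P(N=1)=\frac1{3m}<\frac1{2m}<\frac5{9m}\le\alpha(2-\alpha)=\mathbb P(N\le2),$$

so the top atom of $\Pi\eta^\pi(x)$ is $1/4$. At levels $u>1-\alpha$, the quantile functions of $\eta^\pi(x)$ and $\Pi\eta^\pi(x)$ equal $1/2$ and $1/4$. At all other levels both lie in $[0,1/4]$. There is no error at $y$, so $\varepsilon=1/4$.

*The iterates.* We show by induction that the top atom of $\eta_k(y)$ is $1+2^{-k}$. This holds for $k=0$. From $y$, we have $Z_T^{\eta_k}=1+2^{-T}(Y-1)$ with $Y\sim\eta_k(y)$ independent of $T$. This is at most $1+2^{-k-1}$, and it equals that value with probability at least $\frac23\cdot\frac1m>\frac1{2m}$. The $\tau_m$-quantile is therefore $1+2^{-k-1}$, which completes the induction. Thus $\overline W_\infty(\eta_k,\eta^\pi_{\mathcal R})\ge2^{-k}$, and Theorem 1 gives equality. $\square$

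**Proof of Proposition 4.** Let $V$ bound all partial returns $|G_{0:t}|$. For $z\ge0$, let $\eta^z$ be the vector with every component equal to $\delta_z$. Then $|Z_T^{\eta^z}-z\gamma^T|\le V$, so every quantile of $\mathcal R\eta^z(s)$ is within $V$ of the corresponding quantile of $z\gamma^T$. Hence

$$\overline W_p(\mathcal R\eta^z,\mathcal R\eta^0)\ge z\beta_p-2V,\qquad\text{while}\qquad\overline W_p(\eta^z,\eta^0)=z.$$

If $\mathbb P(\gamma^T=\beta_\infty)>1/(2m)$ from some pair, then the $\tau_m$-quantile of $z\gamma^T$ from that pair is $z\beta_\infty$. In that case we also have $\overline W_\infty(\Pi\mathcal R\eta^z,\Pi\mathcal R\eta^0)\ge z\beta_\infty-2V$.

Letting $z\to\infty$ matches the upper bounds of Proposition 1 and Theorem 1. The condition holds for large $m$ because $\beta_\infty=\gamma^n$ for an $n$ with $\max_s\mathbb P(T=n)>0$. $\square$

### B.3 Guarantees with the original rate

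**Proof of Theorem 2.** Set

$$D=\overline W_\infty(\eta^\pi_{\mathcal R},\eta^\pi),\qquad\widetilde\eta=\mathcal R\eta^\pi_{\mathcal R},\qquad j=\Big\lfloor\frac1{1-\beta}\Big\rfloor.$$

Then $j\ge1$ and $j\ge\beta/(1-\beta)$. For a given pair $s$, let $q_i$ and $\theta_i$ be the $\tau_i$-quantiles of $\eta^\pi(s)$ and $\widetilde\eta(s)$. These are the atoms of $\Pi\eta^\pi(s)$ and $\eta^\pi_{\mathcal R}(s)$, respectively. We will show that

$$|\theta_i-q_i|\le3j\varepsilon+D/2.\tag{3}$$

This yields $D\le\varepsilon+3j\varepsilon+D/2$, and so $D\le(2+6j)\varepsilon\le8\varepsilon/(1-\beta)$.

Let $\Phi^\eta$ be the conditional CDF of $Z_T^\eta$ given the trajectory and $T$. By Lemma 1,

$$F_{\mathcal R\eta(s)}(z)=\mathbb E[\Phi^\eta(z)],\qquad\Phi^\eta(z)=F_{\eta(S_T)}\Big(\frac{z-G_{0:T-1}}{\gamma^T}\Big)\quad\text{when }\gamma^T>0.\tag{4}$$

When $\gamma^T=0$, the function $\Phi^\eta$ does not depend on $\eta$.

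*Step 1: comparing $\theta_i$ with $q_{i\pm j}$.* Consider the largest area of a rectangle that fits between two CDFs,

$$K(\eta,\eta')=\sup_{s,\ z\in\mathbb R,\ d>0}d\,\big(F_{\eta(s)}(z)-F_{\eta'(s)}(z+d)\big)\ \ge0.$$

By (M3), only widths $d<\overline W_\infty(\eta,\eta')$ give positive terms, so $K$ is finite. Rescaling $d$ in (4) gives $d\,(\Phi^\eta(z)-\Phi^{\eta'}(z+d))\le\gamma^TK(\eta,\eta')$, which also holds when $\gamma^T=0$. Taking expectations gives $K(\mathcal R\eta,\mathcal R\eta')\le\beta K(\eta,\eta')$. Since $\eta^\pi_{\mathcal R}=\Pi\widetilde\eta$, (M4) now gives

$$K(\eta^\pi,\widetilde\eta)\le\beta K(\eta^\pi,\eta^\pi_{\mathcal R})\le\beta\Big(K(\eta^\pi,\widetilde\eta)+\frac D{2m}\Big).$$

So $K(\eta^\pi,\widetilde\eta)\le jD/(2m)$. The same argument gives the same bound on $K(\widetilde\eta,\eta^\pi)$.

Suppose $i+j\le m$ and $0<d<\theta_i-q_{i+j}$. At $z=q_{i+j}$ we have $F_{\eta^\pi(s)}(z)\ge\tau_{i+j}$ and $F_{\widetilde\eta(s)}(z+d)<\tau_i$. Hence $dj/m\le jD/(2m)$, that is, $d\le D/2$. Arguing likewise with the two vectors exchanged, we obtain

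$$\theta_i\le q_{i+j}+D/2\quad\text{if }i+j\le m,\qquad\theta_i\ge q_{i-j}-D/2\quad\text{if }i-j\ge1.\tag{5}$$

*Step 2: no mass crosses a long gap.* A *gap* at $s$ is an open interval of length greater than $\varepsilon$, possibly unbounded, on which $F_{\eta^\pi(s)}$ is constant. Call $\eta$ *aligned* if, for every $s$, we have $F_{\eta(s)}=F_{\eta^\pi(s)}$ on every gap at $s$. Let $\eta$ be aligned and let $I$ be a gap at $s$.

- *The vector $\mathcal R\eta$ is aligned.* The function $\Phi^{\eta^\pi}$ is nondecreasing, and its mean $F_{\eta^\pi(s)}$ is constant on $I$. So it is almost surely constant on $I$. When $\gamma^T>0$, this makes $(I-G_{0:T-1})/\gamma^T$ a gap at $S_T$. Hence $\Phi^\eta=\Phi^{\eta^\pi}$ on $I$ almost surely, and we take expectations in (4).
- *The vector $\Pi\eta$ is aligned.* Let $v$ be the value of $F_{\eta^\pi(s)}$ on $I$. By (M4), both $F_{\Pi\eta(s)}$ and $F_{\Pi\eta^\pi(s)}$ equal the rounded value $v'$ on $I$. Apply (M3) to $\eta^\pi(s)$ and $\Pi\eta^\pi(s)$ at two points $z,z+\varepsilon\in I$. This gives $v\le v'$ and $v'\le v$.

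The vectors $(\Pi\mathcal R)^k\eta^\pi$ are therefore aligned, and they converge to $\eta^\pi_{\mathcal R}$ in $\overline W_\infty$ by Theorem 1. Gaps are open, so (M3) shows that $\eta^\pi_{\mathcal R}$ is aligned.

*Step 3: proof of (3).* Put $q_0=-\infty$ and $q_{m+1}=+\infty$. Call $l\in\{0,\dots,m\}$ a *break* if $q_{l+1}-q_l>3\varepsilon$. In particular, $0$ and $m$ are breaks. At a break, (M3) gives $F_{\eta^\pi(s)}=l/m$ on $(q_l+\varepsilon,q_{l+1}-\varepsilon)$, so this interval is a gap. By Step 2, the CDF of $\eta^\pi_{\mathcal R}(s)$ also equals $l/m$ there. Thus

$$\theta_i\le q_l+\varepsilon\quad\text{for }i\le l,\qquad\theta_i\ge q_{l+1}-\varepsilon\quad\text{for }i>l.\tag{6}$$

If none of $i,\dots,i+j-1$ is a break, then $i+j\le m$, and (5) gives $\theta_i\le q_i+3j\varepsilon+D/2$. Otherwise, (6) at the first such break gives $\theta_i\le q_i+3(j-1)\varepsilon+\varepsilon$.

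Likewise, if none of $i-j,\dots,i-1$ is a break, then $i-j\ge1$, and (5) gives $\theta_i\ge q_i-3j\varepsilon-D/2$. Otherwise, (6) at the last such break gives $\theta_i\ge q_i-3(j-1)\varepsilon-\varepsilon$. This proves (3). $\square$

**Proof of Proposition 5.** Call the interval $J$. If $\eta_k$ is supported in $J$, then $Z_T^{\eta_k}$ is a convex combination of points of $J$, with weights $(1-\gamma)\gamma^t$ for $t<T$ and $\gamma^T$. By induction, every $\mathcal R\eta_k$ and $\eta_{k+1}$ is supported in $J$. Integrating (M4) over $J$ gives $\overline W_1(\eta_{k+1},\mathcal R\eta_k)\le L/(2m)$. Propositions 1 and 2 then give

$$\overline W_1(\eta_{k+1},\eta^\pi)\le\beta\,\overline W_1(\eta_k,\eta^\pi)+\frac L{2m},$$

and iterating this inequality proves the claim. $\square$
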